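# Federated Bilevel Optimization with Optimally Few Outer Iterations via Sketched Look-Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated bilevel optimization, the expensive operation is often updating and transmitting the upper-level model. Xiao and Ji showed that FBO-AggITD finds an $\epsilon$-stationary point in $O(\kappa^8\epsilon^{-2})$ outer iterations, where $\kappa$ is the lower-level condition number. The best count we know of, even without noise, is $O(\kappa^3/\epsilon)$. It reflects the $O(\kappa^3)$ smoothness of the hyper-objective, and each of those iterations exchanges a vector of the upper-level dimension $d_1$. We show that $\kappa^3$ is not the right exponent for either cost. Under the assumptions of Xiao and Ji, a new estimator based on sketched look-ahead (SLA) needs $O(\kappa^2/\epsilon)$ outer iterations and transmits $O(\kappa d_1/\epsilon)$ numbers per client, plus a term that does not depend on $d_1$. It uses $O(\kappa^{7/2}/\epsilon)$ rounds, and the leading sample cost is $\widetilde O(\kappa^7\epsilon^{-3/2}/m)$ for each of $m$ clients. We also prove that, in high dimension, every randomized protocol needs $\Omega(\kappa^2/\epsilon)$ outer iterations and $\Omega(\kappa d_1/\epsilon)$ bits.

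## 1 Introduction

Meta-learning, hyperparameter tuning and representation learning on distributed data lead to the following problem with $m$ clients:

$$
\min_{x\in\mathbb R^{d_1}}\Phi(x)=\frac1m\sum_{i=1}^m f_i(x,y^*(x)),\qquad 
y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}\frac1m\sum_{i=1}^m g_i(x,y). \tag{1}
$$

Here $f_i=\mathbb E F_i(\cdot;\xi_i)$ and $g_i=\mathbb E G_i(\cdot;\zeta_i)$. The two variables can be very different in size. In the hyper-representation task of Xiao and Ji [1], $x$ is a backbone with 157,000 parameters and $y$ is a head with 2,010.

The main theorem of [1] bounds stationarity after $K$ *outer iterations*, that is, $K$ updates of the shared model $x$ at which the lower-level losses are evaluated. Its corollary gives the rate $O(\kappa^4/K+\kappa^4/\sqrt K)$. Later methods are faster, but all those we know of take outer steps limited by the $O(\kappa^3)$ smoothness constant of $\Phi$. This paper determines how many outer iterations, and how much communication in the upper-level dimension, are really needed.

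### 1.1 Main contributions

**Fewer outer iterations.** We improve the rate to $O(\kappa^2/K)$, in all dimensions and with no additional assumption. The clients simulate about $\kappa$ hypergradient steps while evaluating their losses at a single $x$.

**Less upper-level communication.** The same algorithm lowers the coefficient of $d_1$ in the total communication from $\kappa^3/\epsilon$ to $\kappa/\epsilon$. Its round and sample complexities also improve on those of FedBiOAcc [5].

**Matching lower bounds.** The outer iteration count is optimal up to a constant, and the coefficient of $d_1$ is optimal up to a logarithm. Both lower bounds hold for noiseless instances and arbitrary randomized protocols.

| Method | Outer iterations | Numbers sent per client | Rounds | Samples per client |
|---|---|---|---|---|
| FBO-AggITD [1] | $\kappa^8/\epsilon^2$ | $(\kappa^8d_1+\kappa^9d_2)/\epsilon^2$ | $\kappa^9/\epsilon^2$ | $\kappa^9/\epsilon^2$ |
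| FedBiOAcc [5] | $\kappa^{19/3}/\epsilon$ | $\kappa^{19/3}(d_1+d_2)/\epsilon$ | $\kappa^{19/3}/\epsilon$ | $\kappa^8/(m\epsilon^{3/2})$ |
| Noiseless methods [7, 8] | $\kappa^3/\epsilon$ | $(\kappa^3d_1+\kappa^{7/2}d_2)/\epsilon$ | $\kappa^{7/2}/\epsilon$ | not applicable |
| FBO-SLA, $N=\lfloor\kappa^{1/4}\rfloor$ | $\kappa^{11/4}/\epsilon$ | $(\kappa d_1+\kappa^{7/2}d_2)/\epsilon$ | $\kappa^{7/2}/\epsilon$ | $\kappa^7/(m\epsilon^{3/2})$ |
| FBO-SLA, $N=\lfloor\kappa\rfloor$ | $\kappa^2/\epsilon$ | $(\kappa d_1+\kappa^5d_2)/\epsilon$ | $\kappa^{7/2}/\epsilon$ | $\kappa^7/(m\epsilon^{3/2})$ |
| Lower bounds (Theorem 2) | $\kappa^2/\epsilon$ | $\kappa d_1/\epsilon$ bits broadcast | | |

*Table 1. Leading terms, without logarithms. For FedBiOAcc we count synchronizations of $x$ as outer iterations. The noiseless row is obtained by aggregating every oracle call. $N$ is the look-ahead length of our method.*

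### 1.2 Related work

**Bilevel optimization.** The $O(\kappa^3)$ smoothness of $\Phi$ goes back to Ghadimi and Wang [6]. The best deterministic oracle bound we know of is $\widetilde O(\kappa^{7/2}/\epsilon)$ [7, 8]. Like AmIGO and SOBA [9, 10], we track the solution of a linear system along with $y^*(x)$. Our variance reduction and normalized steps are those of SARAH and SPIDER [11, 12]. We solve linear systems by inexact Chebyshev iteration [13] and use the median device of Nemirovski and Yudin [14].

**Federated bilevel optimization.** FedNest [2] and FBO-AggITD [1] handle heterogeneous clients. FedMBO [3] obtains linear speedup, and SimFBO [4] and FedBiOAcc [5] need $O(1/\epsilon)$ rounds. First-order methods for weaker lower-level conditions, such as [15], have a worse dependence on $\epsilon$. He et al. [16] study generic compressors for (1).

Our compressor is the shared Gaussian sketch CORE of Yue et al. [17], who showed for single-level problems that it helps when the Hessian spectrum decays. Here the required anisotropy follows from the bilevel structure and is not an assumption.

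**Lower bounds.** Randomly rotated chains and soft projections come from [18, 19]. Chen, Ji and Zhang [8] use the lower level to amplify a chain by powers of $\kappa$. Pan and Yang [20] pass a small function through a scalar lower-level variable; see also [21]. We use a multiscale version of that coupling. These works bound oracle calls, whereas we bound distinct upper-level points and bits. For bit lower bounds in convex problems, see [22].

**Notations.** Let $f$ and $g$ be the averages of the $f_i$ and the $g_i$. Write $H=\nabla_y^2g$ and $J=\nabla_x\nabla_yg\in\mathbb R^{d_1\times d_2}$. Norms are Euclidean or operator norms. With the constants of Section 4.1, set

$$\kappa=L_g/\mu,\qquad \ell=L_f+\rho M/\mu,\qquad \mathcal V=\{v\in\mathbb R^{d_2}:\|v\|\le M/\mu\}.$$

To *aggregate* means that the clients upload vectors and the server broadcasts their mean. A *batch of size $B$* consists of $\lceil B/m\rceil$ fresh samples per client. A *sketch with $p$ rows* is a fresh $p\times d_1$ matrix with independent $\mathcal N(0,1/p)$ entries, generated from shared randomness.

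## 2 Federated Hypergradient Computation

### 2.1 Federated Hypergradient and Existing Approach

Define the three fields

$$q(x,y)=\nabla_yg,\qquad r(x,y,v)=Hv-\nabla_yf,\qquad h(x,y,v)=\nabla_xf-Jv .$$

Each is an average over clients and has an unbiased sample version. Let $v^*(x)\in\mathcal V$ solve $r(x,y^*(x),v)=0$. Implicit differentiation gives

$$\nabla\Phi(x)=h(x,y^*(x),v^*(x)).$$

Existing methods approximate $y^*$ and $v^*$, aggregate $h$, and move $x$ by about $\sqrt\epsilon/(\ell\kappa^2)$.

### 2.2 Our Method: Sketched Look-Ahead

**Our idea.** Suppose we want $\nabla\Phi(x+u)$ but evaluate all losses at $x$. The resulting error has two parts.

- The shift of $y^*$ contributes $O(\ell\kappa^2\|u\|)$. To first order, we can remove it by adding $J^\top u\in\mathbb R^{d_2}$ to $q$.
- The remaining error is only $O(\ell\kappa\|u\|)$.

So a single $x$ can serve for $\kappa$ steps. The displacement $u$ need not be assembled. It is stored as $u=\frac1m\sum_iu_i$, where $u_i$ stays on client $i$, and $J^\top u$ is computed from a sketch.

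When $x$ is finally updated, the clients send only another sketch of $u$. The reconstruction error can be much longer than $u$. However, it lies almost entirely in the kernel of $J^\top$, where the curvature of $\Phi$ is $O(\ell)$ instead of $O(\ell\kappa^2)$.

**Estimating the fields.** We maintain estimates $\tilde q$, $\tilde r$ and $\tilde h=\frac1m\sum_i\tilde h_i$. The first two are aggregated, while $\tilde h_i$ stays on client $i$. The first inner step of the run, and every $P$-th one after it, is a *restart*.

- At a restart, $\tilde r$ and $\tilde h$ are means over a batch of size $B_1$. For $\tilde q$, the server forms $\lceil8\Lambda\rceil$ independent means over batches of size $B_1/\Lambda$. It selects the one that is the center of the smallest ball containing more than half of them.
- At any other inner step, draw a batch of size $B_2$. Add to each estimate the batch mean of the difference between its sample field at the current and at the previous $(x,y,v)$.

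**Algorithm 1: SLA$(x,y,v,\{u_i\})$**

1. Update $\tilde q,\tilde r,\tilde h_i$ at $(x,y,v)$.
2. Draw a sketch $S$ with $p_1$ rows. Aggregate $Su$ and $S\tilde h$, and set $\hat n=\|S\tilde h\|$.
3. Aggregate $b=\hat J^\top S^\top Su$, where $\hat J$ is the mean of $\nabla_x\nabla_yG_i(x,y)$ over a batch of size $B_3$.
4. Set $y_+=y-\mathrm{Solve}(\tilde q+b)$ and $v_+=\mathrm{Proj}_{\mathcal V}(v-\mathrm{Solve}(\tilde r))$.

As in AggITD, the two updates in step 4 share one communication loop, and derivatives of second order are used only in matrix-vector products.

To define Solve, let $\mathsf T_j$ be the Chebyshev polynomials. Put $\vartheta=1+1/\kappa$ and $\tau_j=\mathsf T_j(\vartheta)$, and let $n_c$ be the least index with $\tau_{n_c}\ge8$.

**Algorithm 2: Solve$(a)$**

1. Set $W_0=0$ and $W_1=a/L_g$.
2. For $j=1,\dots,n_c-1$, aggregate $\hat H_jW_j$, where $\hat H_j$ is the mean of $\nabla_y^2G_i(x,y)$ over a batch of size $B_3$. Set
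$$W_{j+1}=2\big(\vartheta W_j-\hat H_jW_j/L_g+\tau_ja/L_g\big)-W_{j-1}.$$
3. Return $W_{n_c}/\tau_{n_c}$.

## 3 Proposed Algorithm

The inputs are an integer $N\in[1,\kappa]$, a failure probability $\gamma$, and bounds $\Delta\ge\Phi(x_0)-\inf\Phi$ and $R_0\ge\|y_0-y^*(x_0)\|$. Let $C$ be a large absolute constant, and set

$$
s=\frac{10^{-4}\sqrt\epsilon}{\kappa\ell},\qquad \eta=\frac s\kappa,\qquad K=\Big\lfloor\frac{25\Delta}{N\eta\sqrt\epsilon}\Big\rfloor+1,\qquad \nu=\frac{\sigma_1}{\mu s}+\frac{\kappa M}{\ell s},
$$

$$
\Lambda=C\log\Big(2+\frac{\kappa K}\gamma+\frac{R_0}s+\nu\Big),\qquad P=\lceil\nu/\kappa\rceil,\qquad (B_1,B_2,B_3)=C\Lambda\,(\nu^2,\kappa\nu,\kappa^2),
$$

$$
p_1=\lceil CN^2(d_2+\Lambda)\rceil,\qquad p_2=p_1+\lceil CNd_1/\kappa^2\rceil .
$$

**Algorithm 3: FBO-SLA**

1. *Warm start at $x_0$.* Starting from $y_0$, take $\lceil\kappa\Lambda\rceil$ steps $y\leftarrow y-\tilde q/L_g$. Then, starting from $v=0$, take $\lceil\kappa\Lambda\rceil$ steps $v\leftarrow\mathrm{Proj}_{\mathcal V}(v-\tilde r/L_g)$. Compute every estimate as at a restart.
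2. For $k=0,\dots,K-1$:
   - Set $u_i=0$ for all $i$.
   - For $t=0,\dots,2N-1$:
     - Update $(y,v)$ by SLA$(x_k,y,v,\{u_i\})$.
     - If $t\ge N$ and $\hat n\le\sqrt\epsilon/4$, aggregate $u$ and **return** $x_k+u$.
     - If $t\ge N$ and $\hat n>\sqrt\epsilon/4$, set $u_i\leftarrow u_i-\eta\tilde h_i/\hat n$.
   - Draw a sketch $S$ with $p_2$ rows, aggregate $Su$, and set $x_{k+1}=x_k+S^\top Su$.
3. Return $x_K$.

We call $\hat x=x_k+u$ the *look-ahead point*. The first $N$ inner steps let $(y,v)$ recover from the preceding sketched update, and the last $N$ move $\hat x$. The losses are evaluated only at $x_0,\dots,x_{K-1}$.

## 4 Main Results

### 4.1 Definitions and Assumptions

**Definition 1.** An output $\bar x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$.

We work under the assumptions of [1].

**Assumption 1.** Every $G_i(x,\cdot;\zeta_i)$ is $\mu$-strongly convex.

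**Assumption 2.** Every $F_i(\cdot;\xi_i)$ is $M$-Lipschitz. The sample gradients $\nabla F_i$ and $\nabla G_i$ are unbiased, with Lipschitz constants $L_f$ and $L_g$.

**Assumption 3.** The sample derivatives $\nabla_x\nabla_yG_i$ and $\nabla_y^2G_i$ are unbiased and $\rho$-Lipschitz.

**Assumption 4.** The variance of $\nabla G_i$ is at most $\sigma_1^2$, and $\frac1m\sum_i\|\nabla g_i-\nabla g\|^2\le\sigma_2^2$.

Theorem 1 needs somewhat less. It uses strong convexity only for the average $g$, and it does not use $\sigma_2$.

Throughout Sections 4.2 and 4.3, the assumptions hold and $\epsilon\le\min\{M^2,\ell\Delta\}$.

### 4.2 Estimation Properties for SLA

Measure the distance between two evaluation points by $\|x-x'\|+\|y-y'\|+\frac\mu\ell\|v-v'\|$. Call the run *regular* up to a given moment if, so far, $\|u\|\le2N\eta$ and every move from an inner step $t$ to the next inner step has had length at most

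$$D_t=\big(120+25\sqrt N\,2^{-t}+\sqrt N\,\mathbf 1_{t=2N-1}\big)s .$$

**Proposition 1.** With probability at least $1-\gamma$, every estimate formed while the run is regular satisfies the applicable bound below.

- **(E1)** $\|\tilde q-q\|\le\mu s$, $\ \|\tilde r-r\|\le\ell s$ and $\|\tilde h-h\|\le\ell s$.
- **(E2)** $\|b-J(x,y)^\top u\|\le2\mu s$ and $\big|\hat n-\|\tilde h\|\big|\le\frac14\|\tilde h\|+\ell s$.
- **(E3)** $\|\mathrm{Solve}(a)-H^{-1}a\|\le\frac14\|H^{-1}a\|$, where $H=H(x,y)$.
- **(E4)** The error $e=x_{k+1}-\hat x$ of the sketched update satisfies
$$\|e\|\le\sqrt Ns,\qquad\|J(\hat x,y^*(\hat x))^\top e\|\le\mu s,\qquad|\langle\nabla\Phi(\hat x),e\rangle|\le\tfrac\eta{10}\|\nabla\Phi(\hat x)\|.$$

The next result shows that $\tilde h$ estimates the hypergradient at $\hat x$, although no loss is evaluated there.

**Proposition 2.** On the event of Proposition 1, the whole run is regular. At every inner step with $t\ge N$,

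$$\|\tilde h-\nabla\Phi(\hat x)\|\le\sqrt\epsilon/100 .$$

### 4.3 Convergence and Complexity Analysis

**Lemma 1 (Objective descent).** On the event of Proposition 1, every completed outer iteration satisfies

$$\Phi(x_{k+1})\le\Phi(x_k)-N\eta\sqrt\epsilon/25 .$$

**Theorem 1.** Let $\bar\sigma=\kappa\ell\sigma_1/\mu+\kappa^2M$. For every integer $N\in[1,\kappa]$, the output of FBO-SLA satisfies $\|\nabla\Phi(\bar x)\|^2\le\epsilon/4$ with probability at least $1-\gamma$. For $\gamma=\epsilon/(8\kappa^2M^2)$ it is $\epsilon$-stationary. The algorithm uses

- $K=O\big(\ell\kappa^2\Delta/(N\epsilon)\big)$ outer iterations;
- $\mathcal R=O\big(\ell\kappa^{5/2}\Delta/\epsilon+\kappa\Lambda\big)$ communication rounds;
- $O(\ell\Delta d_1/\epsilon)+\widetilde O\big(\ell\kappa^2(N^2+\sqrt\kappa)\Delta d_2/\epsilon\big)$ numbers sent or received per client;
- $\widetilde O\big(\frac1m(\ell\kappa^3\bar\sigma\Delta\epsilon^{-3/2}+\kappa\bar\sigma^2\epsilon^{-1})+\mathcal R\big)$ samples per client.

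Here $\widetilde O$ hides powers of $\Lambda$.

**Corollary 1.** Treat $L_f,L_g,\rho,M,\sigma_1,\Delta,R_0$ as constants and take $N=\lfloor\kappa\rfloor$. Then FBO-SLA finds an $\epsilon$-stationary point in $O(\kappa^2/\epsilon)$ outer iterations and $O(\kappa^{7/2}/\epsilon)$ rounds. Each client exchanges $O(\kappa d_1/\epsilon)+\widetilde O(\kappa^5d_2/\epsilon)$ numbers and draws $\widetilde O(\kappa^7\epsilon^{-3/2}/m+\kappa^{7/2}/\epsilon)$ samples.

With $N=\lfloor\kappa^{1/4}\rfloor$, there are $O(\kappa^{11/4}/\epsilon)$ outer iterations, the $d_2$ term is $\widetilde O(\kappa^{7/2}d_2/\epsilon)$, and the other bounds are unchanged.

Logarithmically many bits per transmitted number suffice (Appendix C.3).

### 4.4 Lower Bounds

Let $\mathcal P(\kappa)$ be the class of noiseless instances that satisfy Assumptions 1–4 with

$$L_f=L_g=\rho=M=\sigma_2=1,\qquad\mu=1/\kappa,\qquad\Phi(0)-\inf\Phi\le1,\qquad\|y^*(0)\|\le1 .$$

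A *protocol* has shared randomness and proceeds in rounds. In each round the clients query their own $f_i$ or $g_i$ adaptively at arbitrary points. A query returns the value and all derivatives. The clients then send arbitrary messages to the server, which broadcasts a reply. When bits are counted, replies are nonempty words of a prefix-free code. The server produces the output.

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $\kappa\ge4$ and $Q\ge2$. Suppose a protocol makes at most $Q$ queries and returns an $\epsilon$-stationary point on every instance of $\mathcal P(\kappa)$ with dimensions $d_1,d_2$.

**(a)** If $\epsilon\le c$ and $d_1\ge d_2\ge C\kappa^4\epsilon^{-1}\log(Q\kappa/\epsilon)$, then in the worst case it queries the lower-level losses at no fewer than $c\kappa^2/\epsilon$ distinct values of $x$.

**(b)** If $\epsilon\le c\kappa^{-2}$ and $d_1/2\ge d_2\ge C\kappa\epsilon^{-1}\log(Q\kappa/\epsilon)$, then in the worst case the server broadcasts at least $c\kappa d_1/\epsilon$ bits.

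Part (a) does not restrict where the $f_i$ are queried, so it covers the local upper-level steps of FBO-AggITD. It matches Corollary 1.

In the range of part (b), the total communication with $N=\lfloor\kappa^{1/4}\rfloor$ is optimal up to logarithms once $d_1\ge\kappa^{5/2}d_2$. Once $d_1\ge\kappa^4d_2$, the choice $N=\lfloor\kappa\rfloor$ attains both rates at the same time.

## 5 Conclusions

In high dimension, federated bilevel optimization takes $\Theta(\kappa^2/\epsilon)$ outer iterations, and $\widetilde\Theta(\kappa d_1/\epsilon)$ bits when the upper-level dimension dominates. We do not claim that our round count, sample count or $d_2$ term is optimal. The analysis assumes full participation and does not count the local arithmetic needed to apply the sketches.

# Supplementary Materials

## A Notations and Auxiliary Facts

We use three standard inequalities.

- **(F1)** A martingale in a Euclidean space that starts at $0$ and has increments bounded by constants $a_j$ has norm at most $(2\Lambda\sum a_j^2)^{1/2}$ at all times, with probability at least $1-2e^{-\Lambda}$ [23, Theorem 3.5].
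- **(F2)** For $p\ge\Lambda$, we have $|\chi^2_p/p-1|\le4\sqrt{\Lambda/p}$ with probability at least $1-2e^{-\Lambda}$ [24, Lemma 1].
- **(F3)** If $e$ is uniform on the unit sphere of $\mathbb R^d$ and $\|a\|\le1$, then $\Pr(\langle e,a\rangle\ge t)\le e^{-dt^2/2}$ for $t>0$ [25].

By Assumptions 2 and 3, for $v,v'\in\mathcal V$,

$$\|r(x,y,v)-r(x',y',v')\|\le\ell(\|x-x'\|+\|y-y'\|)+L_g\|v-v'\| . \tag{2}$$

The same bound holds for $h$ and for the sample versions of $r$ and $h$. All of these have norm at most $2\kappa M$. Since $\epsilon\le M^2$, the parameters satisfy

$$\rho\kappa s/\mu\le10^{-4},\qquad N\eta\le s,\qquad L_g\eta=\mu s,\qquad\nu\ge\kappa^2,\qquad P\ge N. \tag{3}$$

**Lemma 2.** For $x,e\in\mathbb R^{d_1}$, let $\delta_y=\|y^*(x+e)-y^*(x)\|$. Then:

1. $\delta_y\le\kappa\|e\|$ and $\delta_y\le\mu^{-1}\big(\|J(x,y^*(x))^\top e\|+\frac\rho2\|e\|^2\big)$.
2. $\|v^*(x+e)-v^*(x)\|\le\frac\ell\mu(\|e\|+\delta_y)$, and $\nabla\Phi$ is $4\ell\kappa^2$-Lipschitz.
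3. $\Phi(x+e)\le\Phi(x)+\langle\nabla\Phi(x),e\rangle+\ell(\|e\|^2+\delta_y^2)$.

*Proof.* Strong convexity gives $\mu\delta_y\le\|q(x+e,y^*(x))\|$. Since $q(x,y^*(x))=0$, part 1 follows from Lipschitz continuity and Taylor's formula.

For part 2, note that

$$r(x+e,y^*(x+e),v^*(x))=H(x+e,y^*(x+e))\,(v^*(x)-v^*(x+e)).$$

By (2), the left side has norm at most $\ell(\|e\|+\delta_y)$. Applying (2) to $h$ then gives the Lipschitz constant $\ell(1+\kappa)^2$.

For part 3, let $\mathcal L=f-\langle v^*(x),\nabla_yg\rangle$, with $v^*(x)$ held fixed. Its gradient $(h,-r)$ is $\sqrt2\ell$-Lipschitz and equals $(\nabla\Phi(x),0)$ at $(x,y^*(x))$. Also $\mathcal L(x',y^*(x'))=\Phi(x')$ for every $x'$. The descent inequality for $\mathcal L$ gives the claim. ∎

**Lemma 3.** Fix a vector $u$ and a matrix $A$ of rank at most $d$. Let $S$ be a sketch with $p\ge\Lambda$ rows. With probability at least $1-3e^{-\Lambda}$,

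$$\|A(S^\top Su-u)\|\le8\|A\|\|u\|\sqrt{(d+\Lambda)/p}.$$

*Proof.* Take $\|u\|=1$ and let $\Pi=I-uu^\top$. Then

$$S^\top Su=\|Su\|^2u+(S\Pi)^\top Su .$$

The matrix $S\Pi$ is independent of $Su$. Given $Su$, the last term therefore has the law of $\|Su\|p^{-1/2}\Pi\xi$, with $\xi$ standard Gaussian. Gaussian concentration gives $\|A\Pi\xi\|\le\|A\|(\sqrt d+\sqrt{2\Lambda})$ with probability at least $1-e^{-\Lambda}$. Combine this with (F2), which also gives $\|Su\|^2\le5$. The resulting constant is $4+\sqrt{15}<8$. ∎

## B Proofs of Propositions 1 and 2

### B.1 Proof of Proposition 1

**(E1) at a restart.** Each centered sample of $r$ or $h$ has norm at most $4\kappa M$. By (F1), the error is $O(\kappa M\sqrt{\Lambda/B_1})=O(\ell s/\sqrt C)$.

For $q$, Chebyshev's inequality puts each batch mean within $\varrho=2\mu s/\sqrt C$ of $q$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the means are this close, except with probability $e^{-\Lambda}$. The selected ball then has radius at most $2\varrho$ and contains one of these good means. Hence $\|\tilde q-q\|\le3\varrho$.

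**(E1) between restarts.** The error accumulated since the last restart is a sum of centered sample differences. Replace the differences of a step by zero if the preceding move exceeds its bound $D_t$. This is decided before the batch is drawn, so the sum remains a martingale, and nothing changes while the run is regular.

A sample difference now has norm at most $\kappa\mu D_t$ for $q$. By (2), it has norm at most $\kappa\ell D_t$ for $r$ and $h$. Over one outer iteration, $\sum_tD_t^2=O(Ns^2)$. Since $P\ge N$, the sum over $P$ consecutive steps is $O(Ps^2)$.

By (F1), the accumulated error for $q$ is $O(\kappa\mu s\sqrt{P\Lambda/B_2})=O(\mu s/\sqrt C)$. In the same way, it is $O(\ell s/\sqrt C)$ for $r$ and $h$.

**(E2).** The bound on $\hat n$ follows from (F2). Next, write

$$b-J^\top u=\hat J^\top(S^\top Su-u)+(\hat J-J)^\top u .$$

The matrix $\hat J$ is independent of $S$, with rank at most $d_2$ and norm at most $L_g$. Apply Lemma 3 to the first term and (F1) to the second. Since $N\le\kappa$, each is $O(L_g\|u\|/(N\sqrt C))$. This is $O(\mu s/\sqrt C)$ because $\|u\|\le2N\eta$.

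**(E3).** Convexity gives $\mathsf T_j(1+1/\kappa)\ge1+j^2/\kappa$, so $n_c\le\lceil\sqrt{7\kappa}\rceil$. Also $\tau_{n_c}\le2\vartheta\tau_{n_c-1}\le32$. By (F1) and the choice of $B_3$, each product satisfies

$$\|(H-\hat H_j)W_j\|\le\frac{L_g\|W_j\|}{34n_c^2}, \tag{4}$$

except with probability $2e^{-\Lambda}$.

Let $X=\vartheta I-H/L_g$, whose spectrum lies in $[0,1]$. Put $w=H^{-1}a$ and $Z_j=W_j-\tau_jw$. Then $Z_0=-w$, $Z_1=-Xw$, and

$$Z_{j+1}=2XZ_j-Z_{j-1}+\xi_j,\qquad\xi_j=2(H-\hat H_j)W_j/L_g .$$

Let $\mathsf U_j$ be the Chebyshev polynomials of the second kind. The recursion is solved by

$$Z_j=-\mathsf T_j(X)w+\sum_{i=1}^{j-1}\mathsf U_{j-1-i}(X)\xi_i,$$

where $\|\mathsf T_j(X)\|\le1$ and $\|\mathsf U_j(X)\|\le j+1$.

We claim that $\|Z_j\|\le2\|w\|$ for all $j\le n_c$. If this holds for all $i<j$, then $\|W_i\|\le34\|w\|$, and (4) gives $\|\xi_i\|\le2\|w\|/n_c^2$. Since $\sum_{i=1}^{j-1}(j-i)\le n_c^2/2$, the claim holds for $j$. Dividing by $\tau_{n_c}\ge8$ proves (E3).

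**(E4).** Apply Lemma 3 with $A=I$, with $A=J(\hat x,y^*(\hat x))^\top$, and with $A=\nabla\Phi(\hat x)^\top$. All three are fixed before $S$ is drawn. We have $\|u\|\le2N\eta$, $p_2\ge CN(d_1+\Lambda)/\kappa^2$ and $p_2\ge CN^2(d_2+\Lambda)$. The three errors are therefore at most $16/\sqrt C$ times $\sqrt Ns$, $\mu s$ and $\eta\|\nabla\Phi(\hat x)\|$, respectively.

For large $C$, all the claimed bounds follow. We used $O(\kappa\Lambda+\sqrt\kappa NK)$ events, each with failure probability $O(e^{-\Lambda})$. A union bound completes the proof. ∎

### B.2 Proof of Proposition 2

At the start of an inner step, put $\hat y=y^*(\hat x)$ and $\hat v=v^*(\hat x)$, and define

$$Y=\frac{\|y-\hat y\|}s,\qquad V=\frac{\mu\|v-\hat v\|}{\ell s},\qquad E=V+5Y .$$

We prove by induction along the run that the run is regular and that, at inner step $t$,

$$E\le86+20\sqrt N\,2^{-t}. \tag{5}$$

**Warm start.** By (E1), each $y$ step gives $Y_+\le(1-1/\kappa)Y+1/\kappa$, so $Y\le2$ at the end of the first phase. By (E1) and (2), each $v$ step then gives $V_+\le(1-1/\kappa)V+3/\kappa$. Initially $V\le\nu$, so finally $V\le4$. Thus $E\le14$.

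**The look-ahead move.** Suppose $\hat n>\sqrt\epsilon/4$. Since $\ell s\le10^{-4}\sqrt\epsilon$, (E2) gives

$$\hat n/2\le\|\tilde h\|\le2\hat n. \tag{6}$$

Each move of $\hat x$ therefore has length between $\eta/2$ and $2\eta$. In particular, $\|u\|\le2N\eta\le2s$. By Lemma 2, one such move shifts $\hat y$ by at most $2s$ and $\hat v$ by at most $4\ell s/\mu$.

**The $y$ update.** Expanding $0=q(x+u,\hat y)$ around $(x,y)$ gives

$$\|q(x,y)+J^\top u-H(y-\hat y)\|\le\tfrac\rho2(2+Y)^2s^2\le288\rho Ns^2\le\mu s .$$

Here we used $Y\le22\sqrt N$, which follows from (5), and then (3). By (E1) and (E2), the vector $H^{-1}(\tilde q+b)$ is within $4s$ of $y-\hat y$. So (E3) gives

$$\|y_+-\hat y\|\le(Y/4+5)s,\qquad\|y_+-y\|\le\tfrac54(Y+4)s .$$

After a possible look-ahead move, $Y_+\le Y/4+7$.

**The $v$ update.** We have $r(x,y,v)=H(v-\hat v)+r(x,y,\hat v)$, and (2) gives $\|r(x,y,\hat v)\|\le(2+Y)\ell s$. So $H^{-1}\tilde r$ is within $(3+Y)\ell s/\mu$ of $v-\hat v$. The projection is nonexpansive. Using (E3), and allowing for a look-ahead move, we obtain

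$$V_+\le\tfrac14V+\tfrac54Y+8,\qquad\tfrac\mu\ell\|v_+-v\|\le\tfrac54(V+Y+3)s .$$

Together the two recursions give $E_+\le E/2+43$, which propagates (5). The move of $(y,v)$ has length at most

$$\tfrac54(E+7)s\le(117+25\sqrt N\,2^{-t})s .$$

**The sketched update.** After the last inner step, $E\le86+20\sqrt N\,4^{-N}\le91$. The look-ahead point now moves by $e$. By (E4), Lemma 2 and (3), $\hat y$ shifts by at most $s+\rho Ns^2/(2\mu)\le2s$. Consequently $\hat v$ shifts by at most $(\sqrt N+2)\ell s/\mu$.

The next outer iteration thus starts with $E\le103+\sqrt N\le86+20\sqrt N$. Moreover, $\|x_{k+1}-x_k\|\le(2+\sqrt N)s$. Every move therefore respects its bound $D_t$, and the induction is complete.

**The hypergradient error.** For $t\ge N$, (5) gives $E\le96$. By (E1) and (2),

$$\|\tilde h-\nabla\Phi(\hat x)\|\le\ell s+(2+Y)\ell s+\kappa V\ell s\le99\kappa\ell s\le\sqrt\epsilon/100 .\qquad∎$$

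## C Proofs of Theorem 1 and Corollary 1

### C.1 Proof of Lemma 1

Consider a look-ahead move $e=-\eta\tilde h/\hat n$. By (6), $\|\tilde h\|>\sqrt\epsilon/8$ and $\eta/2\le\|e\|\le2\eta$. Also $\ell\kappa^2\eta=10^{-4}\sqrt\epsilon$. Lemma 2 and Proposition 2 give

$$\Phi(\hat x+e)-\Phi(\hat x)\le-\|e\|\Big(\|\tilde h\|-\frac{\sqrt\epsilon}{100}-2\ell\kappa^2\|e\|\Big)\le-0.45\,\eta\|\tilde h\| .$$

Let $\tilde h_t$ be the estimate at inner step $t$. After the last move, Proposition 2 and the smoothness of $\Phi$ give

$$\|\nabla\Phi(\hat x)\|\le\|\tilde h_{2N-1}\|+0.0108\sqrt\epsilon\le1.1\|\tilde h_{2N-1}\| .$$

For the sketched update, we showed in B.2 that $\delta_y\le2s$. By (E4) and part 3 of Lemma 2, this update increases $\Phi$ by at most

$$0.11\,\eta\|\tilde h_{2N-1}\|+\ell(N+4)s^2 .$$

Since $\ell s^2=10^{-4}\eta\sqrt\epsilon$, the net decrease over the outer iteration is at least

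$$0.34\,\eta\sum_{t=N}^{2N-1}\|\tilde h_t\|-0.0005\,N\eta\sqrt\epsilon\ \ge\ N\eta\sqrt\epsilon/25 .\qquad∎$$

### C.2 Proof of Theorem 1 and Corollary 1

**Accuracy.** Work on the event of Proposition 1. By Lemma 1, completing $K$ outer iterations would decrease $\Phi$ by more than $\Delta$. So the algorithm returns from inside the loop, with $\hat n\le\sqrt\epsilon/4$. Then (E2) gives $\|\tilde h\|\le0.35\sqrt\epsilon$, and Proposition 2 gives $\|\nabla\Phi(\bar x)\|\le0.36\sqrt\epsilon$.

In every case $\|\nabla\Phi\|\le2\kappa M$. For the stated $\gamma$, this yields $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon/4+\epsilon/2$.

**Outer iterations and rounds.** Since $\epsilon\le\ell\Delta$, we have $NK=O(\ell\kappa^2\Delta/\epsilon)$. There are at most $2NK$ inner steps, each taking $O(\sqrt\kappa)$ rounds. The warm start takes $O(\kappa\Lambda)$ rounds.

**Communication.** An inner step transmits $O(p_1+(\sqrt\kappa+\Lambda)d_2)$ numbers per client. The warm start transmits $O(\kappa\Lambda^2d_2)$, and the output takes $O(d_1)$. The sketched updates take

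$$O(Kp_2)=O(Kp_1+NKd_1/\kappa^2)=O(Kp_1+\ell\Delta d_1/\epsilon).$$

**Samples.** We have $B_1/P\le B_2$, and $\sqrt\kappa B_3\le B_2$ by (3). So the batch sizes sum to

$$O(NKB_2+\kappa\Lambda B_1)=\widetilde O(NK\kappa\nu+\kappa\nu^2),\qquad\text{where }\nu=10^4\bar\sigma/\sqrt\epsilon .$$

Dividing among the clients and rounding up adds $\widetilde O(\mathcal R)$ samples per client. This proves Theorem 1.

Corollary 1 follows by substituting $\ell=O(\kappa)$ and $\bar\sigma=O(\kappa^3)$. ∎

### C.3 Finite precision

The proofs of Proposition 2 and Lemma 1 use the transmitted quantities only through (E1)–(E4). By enlarging $C$, we obtain (E1), (E2), (E4) and inequality (4) with a factor of two to spare.

Round every upload and broadcast to a grid, and transmit the Hessian products for the normalized vectors $W_j/\|W_j\|$. All parties continue from the same broadcast values. Below, "polynomial" means polynomial in $m,d_1,d_2,1/\epsilon,1/\gamma$ and the problem constants.

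By Markov's inequality and Assumption 4, all sketches and all sampled values of $\nabla_yG_i$ in a regular run have polynomial norm, except with a further probability $\gamma$. The local vectors satisfy $\|\tilde r_i\|,\|\tilde h_i\|=O(P\kappa M)$, and we divide by $\hat n$ only when it exceeds $\sqrt\epsilon/4$. So all transmitted numbers are polynomially bounded. Rounding changes each error above by at most a polynomial multiple of the mesh.

An inverse-polynomial mesh therefore preserves (E1)–(E4). By the smoothness of $\Phi$, it also keeps the gradient at the rounded output below $\sqrt\epsilon/2$. After halving $\gamma$, Theorem 1 holds with logarithmically many bits per number.

## D Proof of Theorem 2

Symbols introduced in this appendix are local to it, and $C$ denotes absolute constants.

The hard instance is a chain of $T$ hidden directions, each behind a gate. In case (a), opening a gate requires a new value of $x$. In case (b), it also requires a password in $\mathbb R^{d'}$, with $d'\ge d_1/2$, that only other clients can see.

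### D.1 The hard hyper-objective

Fix a smooth even function $\theta:\mathbb R\to[0,1]$ that is nondecreasing on $[0,\infty)$, vanishes on $[-1,1]$, and equals $1$ outside $(-2,2)$. Define

$$\omega_r(t)=\int_0^t(1-\theta(t'/r))\,dt',\qquad\Omega_r(a)=\int_0^{\|a\|}\omega_r(t)\,dt,\qquad\pi_r=\nabla\Omega_r,\qquad\beta(t)=1-\theta(6t).$$

These functions have the following properties.

- $\omega_r(t)=t$ for $|t|\le r$, and $\omega_r'(t)=0$ for $|t|\ge2r$. Everywhere, $|\omega_r|\le2r$ and $0\le\omega_r'\le1$.
- $\pi_r$ is the identity on the ball of radius $r$, and has norm in $[r,2r]$ outside it. In every dimension, $\|D\pi_r\|\le1$ and $\|D^k\pi_r\|\le Cr^{1-k}$ for $k\le3$.
- $\beta(t)=1$ for $|t|\le1/6$, and $\beta(t)=0$ for $|t|\ge1/3$.

Let $d=d_2-2$. Take orthonormal vectors $e_1,\dots,e_T\in\mathbb R^d$, and write $w_j=\langle e_j,w\rangle$ and $w_{<j}=(w_1,\dots,w_{j-1})$. Set

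$$\chi_j(w)=\beta(\|w_{<j}-\mathbf 1\|)\,\beta(w_j).$$

On the support of $\chi_j$, we have $w_l\ge2/3$ for $l<j$ and $|w_j|\le1/3$. So these supports are disjoint. The first three derivatives of $\chi_j$ are bounded by absolute constants. Fix an absolute constant $\delta_0\in(0,1/32]$ such that $8\delta_0\|\nabla\chi_j\|\le1/12$ everywhere.

Let $n=\lfloor\log_2\kappa\rfloor$. The two parts of the theorem use the following settings.

- **Case (a).** Put $\delta=2^{-n}\delta_0$ and $d'=0$, so that $a$ and the $p_j$ below are zero. The last $d_1-d$ coordinates of $x$ are ignored.
- **Case (b).** Put $\delta=\delta_0$ and $d'=d_1-d$. The passwords $p_1,\dots,p_T$ are unit vectors in $\mathbb R^{d'}$.

In both cases $\kappa\delta\ge\delta_0$. Let $R=4\sqrt T$ and write $\bar w=\pi_R(w)$. For $(w,a)\in\mathbb R^d\times\mathbb R^{d'}$, define

$$\Gamma(w,a)=\Omega_R(w)-\sum_j\big(\bar w_j-\omega_{\delta_0}(\bar w_j)\big)+\delta_0\Omega_2(a)-\sum_j\chi_j(\bar w)A_j,$$

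$$A_j=\delta_0\langle p_j,\pi_2(a)\rangle+\beta(\|a-p_j\|)\big(\omega_{\delta_0}(\bar w_j)+2\delta\big).$$

Note that $|A_j|\le8\delta_0\le1/4$.

**Lemma 4.** We have $\Gamma(0)-\inf\Gamma\le T$. If $\bar w_T<1/2$, then $\|\nabla\Gamma(w,a)\|\ge\delta_0/6$.

*Proof.* Since $0\le\omega_R'\le1$, we have $\Omega_R(w)\ge\|\bar w\|^2/2$. Hence

$$\Gamma\ge\|\bar w\|^2/2-\sqrt T\|\bar w\|-1/4\ge-T/2-1/4 .$$

As $\Gamma(0)\le1/4$, the first claim follows.

If $\|w\|\ge R$, then $\|\nabla_w\Gamma\|\ge R-\sqrt T-13/12\ge1$. So assume $\|w\|<R$, where $\bar w=w$ locally. Suppose for a contradiction that $\|\nabla\Gamma\|<\delta_0/6$.

Let $j$ be the first index with $w_j<1/2$. Only $\chi_j$ can be nonzero near $w$, and $\|A_j\nabla\chi_j\|\le1/12$. Write $\partial_l$ for the derivative along $e_l$. For $l<j$,

$$\partial_l\Gamma=w_l-1-A_j\partial_l\chi_j ,$$

so $\|w_{<j}-\mathbf 1\|<1/6$. Along $e_j$,

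$$\partial_j\Gamma=w_j-1+\big(1-\chi_j\beta(\|a-p_j\|)\big)\omega_{\delta_0}'(w_j)-A_j\partial_j\chi_j. \tag{7}$$

We show that the term containing $\omega'_{\delta_0}$ vanishes. This is clear if $|w_j|\ge2\delta_0$. Otherwise $\chi_j(w)=1$, which settles case (a). In case (b), we have $\omega_{\delta_0}+2\delta\ge0$, so

$$\nabla_a\Gamma=\delta_0\big(\pi_2(a)-D\pi_2(a)p_j\big)+c'(a-p_j)$$

for some $c'\ge0$, with $c'=0$ when $\|a-p_j\|\ge1/3$. If $\|a\|\ge2$, this vector has norm at least $\delta_0$, which is impossible. So $\nabla_a\Gamma=(\delta_0+c')(a-p_j)$. This forces $\|a-p_j\|<1/6$, and hence $\beta(\|a-p_j\|)=1$.

Now (7) gives $\partial_j\Gamma\le-1/2+1/12$, a contradiction. ∎

### D.2 Realizing it as a federated bilevel problem

For a large absolute constant $C_0$, put

$$\tau=24\sqrt\epsilon/\delta_0,\qquad\lambda=C_0\tau\delta/\kappa,\qquad T=\lfloor1/(\tau\lambda)\rfloor .$$

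Thus $T=\Theta(\kappa^2/\epsilon)$ in case (a), and $T=\Theta(\kappa/\epsilon)$ in case (b). The upper-level variable is $x=\lambda(u,a)$. The lower-level variable is $(y,z_1,z_2)\in\mathbb R^{d+2}$, and we write $y=\lambda\kappa w/8$.

We split $\Gamma$ into pieces of different scales. Let $\Psi_1=1$, and $\Psi_j=\theta(3\bar u_{j-1})$ for $j\ge2$. The gates and the passwords appear in

$$\phi_{2,0}=-\tau\lambda\sum_j\chi_j(\bar w)\,\Psi_j\,\beta(\|a-p_j\|)\big(\omega_\delta(\bar w_j)+2\delta\big),\qquad
\phi_{1,0}=-\tau\lambda\delta_0\sum_j\chi_j(\bar w)\langle p_j,\pi_2(a)\rangle .$$

For $1\le k\le n$, let $\phi_{2,k}=0$ and

$$\phi_{1,k}=\begin{cases}-\tau\lambda\sum_j\chi_j(\bar w)\,(\omega_{2^k\delta}-\omega_{2^{k-1}\delta})(\bar w_j)&\text{in case (a)},\\[2pt]
2\tau\lambda\delta_0\big(2^{-k}\Omega_{2^k}(a)-2^{-k-1}\Omega_{2^{k+1}}(a)\big)&\text{in case (b)}.\end{cases}$$

Finally, let $\phi_i=\sum_{k=0}^n\phi_{i,k}$ and

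$$f_0=\tau\lambda\Big[\Omega_R(w)-\sum_j\big(\bar w_j-\omega_{\delta_0}(\bar w_j)\big)+\delta_02^{-n}\Omega_{2^{n+1}}(a)\Big].$$

When $u=w$, we have $\Psi_j=1$ on the support of $\chi_j(\bar w)$. The sums over $k$ telescope, so

$$f_0+\phi_1+\phi_2=\tau\lambda\,\Gamma(u,a)\qquad\text{whenever }u=w. \tag{8}$$

Let $r_k=2^k\lambda$ and

$$\psi_i=\phi_i^2-2\sum_{k=0}^n\omega_{r_k}(z_i)\,\phi_{i,k}\qquad(i=1,2).$$

Split the clients into two groups, of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. Note that $m/m_i\le3$. Every client has the upper-level loss $\frac12(f_0+z_1+z_2)$. A client in group $i$ has the lower-level loss

$$\mu(\|y\|^2+z_1^2+z_2^2)-\tfrac14\langle\lambda u,y\rangle+\frac m{m_i}\,\mu\,\psi_i .$$

**Lemma 5.** This instance belongs to $\mathcal P(\kappa)$, and $\Phi(x)=\frac{\tau\lambda}2\Gamma(u,a)$.

*Proof.* All derivatives are taken in the original variables $(x,y,z_1,z_2)$. The constants $C$ do not depend on $C_0$.

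*The pieces.* With $\alpha=C\tau\delta$, we claim that

$$\|\nabla^p\phi_{i,k}\|\le\alpha r_k^{1-p}\qquad(0\le p\le3). \tag{9}$$

The supports of the $\chi_j$ are disjoint, so it suffices to treat one summand at a time.

- For $k=0$, the amplitude is at most $C\tau\lambda\delta$. Each $x$ derivative costs a factor $C/\lambda$. Each $y$ derivative costs $C/(\lambda\kappa\delta)\le C/\lambda$.
- For $k\ge1$ in case (a), the amplitude is at most $C\tau\lambda2^k\delta$. Each derivative costs $C/(\lambda\kappa2^k\delta)\le C/r_k$.
- For $k\ge1$ in case (b), the piece equals $2\tau\delta_0r_k(\Omega_1-\frac12\Omega_2)(a/2^k)$. The function $\Omega_1-\frac12\Omega_2$ is constant outside the ball of radius $4$, so it and its first three derivatives are bounded.

This proves (9). In both cases, the hypothesis on $\epsilon$ makes $\alpha\kappa$ and $\lambda$ as small as we wish, by the choice of $c$. Summing (9) over $k$ gives

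$$|\phi_i|\le2\alpha\kappa\lambda<\lambda,\qquad\|\nabla\phi_i\|\le(n+1)\alpha,\qquad\|\nabla^2\phi_i\|\le2\alpha/\lambda,\qquad\|\nabla^3\phi_i\|\le2\alpha/\lambda^2 .$$

The product rule also gives $\|\nabla^p(\omega_{r_k}(z_i)\phi_{i,k})\|\le C\alpha r_k^{2-p}$. Since $n+1\le\kappa$, we obtain

$$\|\nabla\psi_i\|\le C\alpha\kappa\lambda,\qquad\|\nabla^2\psi_i\|\le C\alpha\kappa,\qquad\|\nabla^3\psi_i\|\le C\alpha/\lambda\le C\kappa/C_0 .$$

*The lower level.* Choose $C_0$ large and then $c$ small. By the last display, each lower-level loss is $\mu$-strongly convex and $1$-smooth, with a $1$-Lipschitz Hessian. The dissimilarity is at most $1$.

Where $|z_1|,|z_2|\le\lambda$, the average lower-level loss equals

$$\mu\|y\|^2-\tfrac14\langle\lambda u,y\rangle+\mu(z_1-\phi_1)^2+\mu(z_2-\phi_2)^2 .$$

The point with $y=\lambda\kappa u/8$ and $z_i=\phi_i$ lies in the interior of this region and is stationary. It is therefore the lower-level solution, and it has $w=u$. So (8) gives the formula for $\Phi$. At $x=0$ the solution has norm at most $\sqrt2\lambda\le1$. By Lemma 4, $\Phi(0)-\inf\Phi\le\tau\lambda T/2\le1$.

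*The upper level.* As a function of $w$, the bracket defining $f_0$ has gradient at most $C\sqrt T$ and Hessian at most $C(1+\sqrt T/R)\le C$. Hence

$$\|\nabla_yf_0\|\le\frac{C\tau\sqrt T}{\kappa}\le\frac C{\sqrt{C_0\kappa\delta}},\qquad\|\nabla_y^2f_0\|\le\frac{C\tau}{\lambda\kappa^2}=\frac C{C_0\kappa\delta}.$$

In case (b), $f_0$ also has a separate term in $x$, with gradient at most $4\delta_0\tau$ and Hessian at most $2/C_0$. So the upper-level loss is $1$-Lipschitz and $1$-smooth. ∎

By Lemmas 4 and 5,

$$\bar u_T<1/2\quad\Longrightarrow\quad\|\nabla\Phi(x)\|^2\ge4\epsilon. \tag{10}$$

### D.3 The gates must be opened in order

Draw $(e_j)$ as a uniformly random orthonormal system. In case (b), draw the passwords independently and uniformly from the unit sphere. Within a round, order the queries by client.

Call a query *$j$-safe* if $|\bar u_l|,|\bar w_l|<\delta$ for all $l>j$. Say that a query *opens gate $j$* if all of the following hold:

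- it is a lower-level query by a client in group 2;
- $\|a-p_j\|\le1/3$;
- either $j=1$ or $|\bar u_{j-1}|\ge1/3$.

Let $\mathcal I_j$ be the family of losses obtained by replacing $e_l$ with $0$ for $l>j$, and deleting the summands of $\phi_{2,0}$ with index greater than $j$. In particular, $\mathcal I_T$ is the true instance.

**Lemma 6.** Let $j<T$. Near a $j$-safe query, the queried loss agrees with its version in $\mathcal I_{j+1}$. If the query does not open gate $j+1$, it also agrees with its version in $\mathcal I_j$.

*Proof.* Safety is an open condition. Near the query, the following statements hold in the true instance and in both truncations.

- $\bar w_l-\omega_{\delta_0}(\bar w_l)=0$ for $l>j$.
- $\chi_l(\bar w)=0$ for $l\ge j+2$.
- $\chi_{j+1}(\bar w)=\beta(\|\bar w_{<j+1}-\mathbf 1\|)$, which involves only $e_1,\dots,e_j$.
- In case (a), the summand with index $j+1$ of each $\phi_{1,k}$, $k\ge1$, is zero.

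The only possible difference is the summand of $\phi_{2,0}$ with index $j+1$. It is present in $\mathcal I_{j+1}$. It appears only in the lower-level losses of group 2, and it vanishes near the query unless the query opens gate $j+1$. ∎

Define a *simulated run* with a level $j$, initially $0$. When $j<T$ and a query opens gate $j+1$, the level rises by one. Each query is then answered from $\mathcal I_j$ at the current level. The run is stopped if it would exceed the protocol's worst-case budgets. We treat the output as one more query, with $w=u$, that opens no gate.

Whether a given query is issued at level $j$, and if so its position, is determined by the shared randomness, the passwords and $e_1,\dots,e_j$. Given these, each $e_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. Also $\|\bar u\|,\|\bar w\|\le8\sqrt T$. By (F3), the probability that some query is unsafe for the level at which it is issued is at most

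$$4T(Q+1)\exp\Big(-\frac{(d-T)\delta^2}{128T}\Big)\le\frac14 .$$

The last inequality uses the hypothesis on $d_2$.

Let $\mathcal E$ be the event that all queries are safe. On $\mathcal E$, Lemma 6 and induction show that the simulated and true runs coincide. If in addition the final level is below $T$, then (10) applies to the output. Averaging over the random instance, we obtain

$$\mathbb E\|\nabla\Phi(\bar x)\|^2\ge4\epsilon\Big(\frac34-\Pr(\mathcal E\text{ holds and level }T\text{ is reached})\Big). \tag{11}$$

### D.4 Completing the proof

**Part (a).** On $\mathcal E$, the query that raises the level to $j$ is $(j-1)$-safe. So it has $|\bar u_l|<\delta$ for all $l\ge j$. For $j'>j$, the query that raises the level to $j'$ has $|\bar u_{j'-1}|\ge1/3$. These two lower-level queries therefore use different values of $x$.

So reaching level $T$ on $\mathcal E$ takes $T$ distinct values of $x$. If the protocol always uses fewer, the right side of (11) is $3\epsilon$, and the protocol fails on some instance. Since $T=\Theta(\kappa^2/\epsilon)$, part (a) follows.

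**Part (b).** Suppose that the server always broadcasts at most $B\le d'T/4$ bits. Fix the shared randomness, the directions $e_j$, and a candidate string for the concatenated broadcasts. Run group 2 alone on this string against the simulated oracle, for at most $Q$ queries. This is well defined, because only group 2 can raise the level.

The losses of group 2 in $\mathcal I_j$ involve only the passwords $p_1,\dots,p_j$. So these passwords determine whether level $j$ is reached. They also determine the list of at most $Q$ queries that the group would make if the level then stayed at $j$. The level rises only if one of the listed queries has $\|a-p_{j+1}\|\le1/3$, which implies

$$\langle p_{j+1},a/\|a\|\rangle\ge\sqrt8/3 .$$

By (F3), the conditional probability of a rise is at most $Qe^{-4d'/9}$. This is at most $e^{-d'/3}$, because $d'\ge d_2\ge9\log Q$. So each candidate string leads to level $T$ with probability at most $e^{-d'T/3}$.

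The actual broadcasts form one of fewer than $2^{B+1}$ strings. Hence the simulated run reaches level $T$ with probability at most

$$2^{B+1}e^{-d'T/3}\le1/4 .$$

By (11), the protocol has $\mathbb E\|\nabla\Phi(\bar x)\|^2\ge2\epsilon$ on some instance, a contradiction. The server must therefore broadcast more than $d'T/4=\Omega(\kappa d_1/\epsilon)$ bits in the worst case. ∎
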